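# Non-convex Rate Control with Self-regulating Users: A Short Proof of the Lee–Mazumdar–Shroff Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit price-based rate control for users with strictly concave or sigmoidal utility functions. Lee, Mazumdar, and Shroff proposed that a user should leave when its net utility stays below a threshold. Their main result is that, with positive thresholds and suitable step sizes, the rates converge to a feasible allocation that is optimal for the remaining users. This allocation is asymptotically optimal if the utility that the departed users demand at the optimal dual prices is a vanishing fraction of the optimum. We give a short, self-contained proof under the same assumptions. One argument covers both diminishing step sizes and, under their curvature assumption, small constant step sizes, for which we give an explicit bound. The proof also replaces a step of the original efficiency argument that can fail with multiple links.

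## I. Introduction

Internet rate control is often modeled as the maximization of total utility under capacity constraints. Data services are described by concave utility functions. Streaming services, which are of little use at low rates, are described by sigmoidal ones [1]. With strictly concave utilities, link prices can steer selfish users to the optimum [2], [3]. The demand of a sigmoidal user, however, jumps to zero at a cutoff price, so rates may oscillate even when prices converge.

Lee, Mazumdar, and Shroff [4], extending their work on a single link [5], removed these oscillations by letting users "self-regulate." Their proof computes the subdifferential of the dual function and invokes a convergence theorem for the subgradient method. If the dual function is not differentiable at the optimum, they locate a link where the load can oscillate, show that a user of that link leaves, and repeat. Constant step sizes require two more lemmas and a convergence theorem for the gradient method.

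Later work has addressed related questions. Hande, Zhang, and Chiang [6] showed that the standard algorithm reaches the global optimum when demand is continuous at all optimal prices. A different algorithm was studied in [7], and a different model of user tolerance in [8]. Estimates of Shapley–Folkman type [9], [10] bound the duality gap, but do not describe the allocation that self-regulating users reach. We are not aware of another proof of the result of [4].

In this paper, we reverse the order of the argument. Before knowing anything about convergence, we show that a sigmoidal user who keeps transmitting must stay away from its cutoff price. We then analyze a single dual function, that of the users who keep transmitting. This requires no subdifferentials, no cases according to differentiability, no repeated elimination of users, and no external convergence or duality theorem.

Section II gives the model. Section III presents the algorithm and the results, whose proofs are in the Appendix. Section IV compares the two proofs, and Section V concludes.

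## II. System Description and Basic Problem

There are $L$ links with capacities $C_l>0$, and $N$ users. User $i$ sends at a rate in $[0,M_i]$, $0<M_i<\infty$, over a nonempty set of links $T(i)$. The routing matrix $A$ has $a_{li}=1$ if $l\in T(i)$, and $a_{li}=0$ otherwise. The assumptions are those of [4], including the normalization $U_i(0)=0$ that is implicit there.

**Properties of the utility function:**

(U1) $U_i$ is increasing and $U_i(0)=0$.

(U2) $U_i$ has a continuous second derivative.

(U3) Either $U_i$ is strictly concave, or it is *sigmoidal*: for some $z_i\in(0,M_i)$, $U_i''>0$ to the left of $z_i$ and $U_i''<0$ to the right.

(U4) $U_i'$ is finite on $[0,M_i]$.

With $U(x)=\sum_i U_i(x_i)$ and $X=\prod_i[0,M_i]$, the problem is

$$\text{(A)}\qquad \max\ U(x)\quad\text{subject to}\quad Ax\le C,\ \ x\in X.$$

We denote an optimal solution by $x^o$. Unmarked norms are Euclidean, and $\|A\|$ is the corresponding operator norm.

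## III. Rate Control

### A. Dual Problem

Given link prices $\lambda\ge0$, user $i$ pays $\lambda_{T(i)}=\sum_{l\in T(i)}\lambda_l$ per unit rate. Its maximum net utility at a price $p\ge0$ is

$$V_i(p)=\max_{0\le r\le M_i}\{U_i(r)-pr\}.$$

We call a maximizer a *best response*. As in [4], $x_i(p)$ denotes the largest one.

**Properties of best responses:**

(R1) $V_i$ is $M_i$-Lipschitz, since it is a maximum of affine functions with slopes in $[-M_i,0]$.

(R2) A strictly concave user has a unique best response. A sigmoidal user with $V_i(p)>0$ has a unique best response, and it is positive. Indeed, the rate $0$ earns nothing, there is no maximum in $(0,z_i)$ because $U_i''>0$ there, and $U_i$ is strictly concave on $[z_i,M_i]$.

(R3) A best response $r$ to $p$ satisfies the first-order condition $(U_i'(r)-p)(s-r)\le0$ for all $s\in[0,M_i]$.

The Lagrangian is

$$\mathcal L(x,\lambda)=U(x)+\lambda^T(C-Ax)=\lambda^TC+\sum_i\big(U_i(x_i)-\lambda_{T(i)}x_i\big).$$

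For a set $S$ of users, define

$$X_S=\{x\in X\mid x_i=0\text{ for }i\notin S\},\qquad Q_S(\lambda)=\max_{x\in X_S}\mathcal L(x,\lambda).$$

The maximum is attained exactly when each user in $S$ chooses a best response. By continuity, a limit of maximizers is a maximizer at the limiting price. The function $Q_S$ is continuous and $Q_S(\lambda)\ge\lambda^TC$. Hence its sublevel sets in $\{\lambda\ge0\}$ are compact, and it attains its minimum there. We write $Q$ when $S$ contains all users, so the dual of (A) is

$$\text{(B)}\qquad \min\ Q(\lambda)\quad\text{subject to}\quad\lambda\ge0.$$

**Proposition 1:** *Let $\lambda^o$ minimize $Q_S$ over $\lambda\ge0$, and let $\nu\ge0$. Then some maximizer $y$ of $\mathcal L(\cdot,\lambda^o)$ over $X_S$ satisfies $\mathcal L(y,\nu)\ge Q_S(\lambda^o)$.*

*Proof:* See Appendix A. ■

This is an elementary form of the optimality condition given by Danskin's theorem [11]. We will use it once for convergence and once for efficiency.

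### B. Distributed Algorithm

The initial prices $\lambda^{(1)}\ge0$ are arbitrary. At iteration $n$, each user that has not left sends at a rate $x_i^{(n)}$ that is a best response to $\lambda^{(n)}_{T(i)}$. A user that has left sends at rate zero forever. The links then set

$$\lambda^{(n+1)}=\big[\lambda^{(n)}-\alpha^{(n)}(C-Ax^{(n)})\big]^+,\qquad \alpha^{(n)}>0. \tag{1}$$

User $i$ *transmits* at iteration $n$ if $x_i^{(n)}>0$. If it receives the rate $r$, its *received net utility* is $U_i(r)-\lambda^{(n)}_{T(i)}r$. Each sigmoidal user has a threshold $\delta_i>0$ and an integer tolerance $th_i\ge1$.

**Assumptions on self-regulation:**

(A1) A sigmoidal user whose received net utility is below $\delta_i$ from some iteration onward transmits only finitely often.

(A2) A sigmoidal user leaves if it transmits in $th_i$ consecutive iterations and receives net utility below $\delta_i$ in each of them.

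(A3) Each received rate lies between zero and the rate sent.

These conditions follow from the corresponding assumptions of [4]. A user can enforce both (A1) and (A2) by counting successive unsatisfactory transmissions and ignoring idle iterations. We also allow any user, concave or sigmoidal, to leave for other reasons.

For constant step sizes, [4] adds a curvature assumption. Let $b_i=0$ for a concave user, and let $b_i$ be the infimum of the positive best responses for a sigmoidal user. This is the rate written $x_i(\lambda_i^{max})$ in [4].

(U5) There is $c>0$ such that $-U_i''\ge c$ on $[b_i,M_i]$ for every $i$.

Define

$$G=\max_{x\in X}\|C-Ax\|_1,\qquad \alpha_0=\min_{i\text{ sigmoidal}}\frac{\delta_i}{2\,th_i\,M_i\,G},$$

with $\alpha_0=\infty$ if there are no sigmoidal users. From now on, we assume (U1)–(U4), (A1)–(A3), and one of the following rules.

**Step size rules:**

(S1) $\alpha^{(n)}\to0$ and $\sum_n\alpha^{(n)}=\infty$.

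(S2) (U5) holds, and $\alpha^{(n)}=\alpha\le\min\{\alpha_0,\ c/(2\|A\|^2)\}$ for all $n$.

### C. "Self-regulating" Property

For a given run of the algorithm, we use three sets of users:

- $R^s$: the users that leave.
- $R$: the users that never leave.
- $P\subseteq R$: the users that transmit infinitely often.

Since there are finitely many users, for all large $n$,

$$x^{(n)}\in X_P\quad\text{and}\quad x^{(n)}\text{ maximizes }\mathcal L(\cdot,\lambda^{(n)})\text{ over }X_R\supseteq X_P. \tag{2}$$

**Proposition 2:** *Every sigmoidal user $i\in P$ satisfies $V_i(\lambda^{(n)}_{T(i)})\ge\delta_i/2$ for all large $n$.*

*Proof:* See Appendix B. ■

The reason is that prices move slowly. A user climbing back from near its cutoff would exhaust its tolerance before its net utility reached $\delta_i$. This develops an idea from [4, Proposition 3 and Lemma 3], where it is applied to prices already known to be near a dual optimum.

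Let $\Lambda$ be the set of minimizers of $Q_P$ over $\lambda\ge0$, and let $q$ be the minimum value.

**Proposition 3:** *The distance from $\lambda^{(n)}$ to $\Lambda$ tends to zero.*

*Proof:* See Appendix C. ■

The proof is the classical distance argument for the subgradient method [12]. We evaluate the objective at the new iterate, as in the analysis of proximal gradient methods [13], so that one inequality serves both step size rules.

### D. Properties of the Primal Solution

We can now state the main result of [4]. It comprises the convergence assertion of Section III-D of that paper and its Propositions 4 and 5.

**Theorem 1:** *Assume (U1)–(U4), (A1)–(A3) with positive thresholds, and either (S1) or (S2).*

*(a) The rates $x^{(n)}$ converge to an allocation $x^*$ with $Ax^*\le C$. This allocation maximizes $U$ among the feasible allocations in $X_R$.*

*(b) For every optimal solution $\lambda^o$ of (B),*

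$$0\le U(x^o)-U(x^*)\le\sum_{i\in R^s}U_i\big(x_i(\lambda^o_{T(i)})\big). \tag{3}$$

*In particular, along any sequence of such systems with $N\to\infty$,*

$$\frac{\sum_{i\in R^s}U_i(x_i(\lambda^o_{T(i)}))}{U(x^o)}\to0\quad\text{implies}\quad\frac{U(x^*)}{U(x^o)}\to1.$$

*Proof:* See Appendix D. ■

Part (a) rests on the classical principle that a unique Lagrangian maximizer at a dual optimum is primal optimal [14], which also underlies [4] and [6]. Here it follows from Proposition 1. If links discard only the traffic in excess of their capacity, as in [4], then the received rates also converge to $x^*$.

The proof of Theorem 1 does not need the prices to converge. Since [4] quotes price convergence from the literature, we also prove it for the self-regulating algorithm. It is immediate from Proposition 3 when $\Lambda$ is a single point.

**Proposition 4:** *Under the assumptions of Theorem 1, $\lambda^{(n)}$ converges to a point of $\Lambda$.*

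*Proof:* See Appendix E. ■

## IV. Example and Discussion

### A. A System with Two Bottleneck Links

The efficiency argument in [4, Appendix D] uses the inequality

$$\sum_{i\in P}U_i(x_i^*)\ge\sum_{i\in P}U_i\big(x_i(\lambda^o_{T(i)})\big), \tag{4}$$

on the ground that $x^*$ is optimal for the remaining users. However, the rates on the right need not be feasible, and (4) can fail.

Take two links of capacity $3/2$ and three users with $M_i=1$. User 1 uses both links, user 2 uses link 1, and user 3 uses link 2. Let

$$U_2(r)=2r^2-r^3,\qquad U_1=\tfrac54U_2,\qquad U_3(r)=r-r^2/2.$$

At $\lambda^o=(1,1/4)$, both $(1,1,3/4)$ and $(0,0,3/4)$ maximize the Lagrangian. Their average with weights $3/4$ and $1/4$ fills both links exactly. The same average of their Lagrangians is therefore a constant lower bound for $Q$, attained at $\lambda^o$. Thus $\lambda^o$ solves (B).

Start from the prices $(0,1/2)$, with steps at most $1/10$, $(\delta_1,th_1)=(1/10,2)$, and $(\delta_2,th_2)=(2,1)$. User 2 leaves after one iteration, and the rates then stay at $x^*=(1,0,1/2)$. Inequality (4) would give $U_3(1/2)\ge U_3(3/4)$, which is false. Theorem 1 shows that the conclusion drawn from (4) is nevertheless correct.

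### B. Discussion

The following table shows where the argument has been simplified.

| Task | In [4] | Here |
|---|---|---|
| Remove oscillations | Subdifferential formula, three cases at a critical link, repeated elimination | Proposition 2, applied to each user separately |
| Diminishing steps | Cited subgradient theorem | Inequality (6) |
| Constant steps | Two lemmas, two cases, cited gradient theorem | The same inequality |
| Optimality for the remaining users | Cited saddle point theorem | Proposition 1 |
| Efficiency | Inequality (4) | Proposition 1 again |

The step size bound in (S2) is explicit and does not depend on the initial prices. As in the general result of [4], the thresholds $\delta_i$ are positive but may be arbitrarily small. The separate statement about zero thresholds at a single bottleneck, which [4] quotes from [5], is not treated here.

## V. Conclusion

We have given an elementary proof of the convergence and efficiency theorem of Lee, Mazumdar, and Shroff. With positive thresholds and small steps, self-regulation keeps every persistent sigmoidal user away from the jump in its demand. One distance estimate and one property of dual minimizers then give the theorem. As in the original result, asymptotic optimality is conditional on the departed users accounting for a vanishing share of the utility.

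## Appendix

### A. Proof of Proposition 1

For $0<t<1$, let $y^t$ maximize $\mathcal L(\cdot,(1-t)\lambda^o+t\nu)$ over $X_S$. Since $\lambda^o$ minimizes $Q_S$ and $\mathcal L$ is affine in the price,

$$Q_S(\lambda^o)\le(1-t)\mathcal L(y^t,\lambda^o)+t\mathcal L(y^t,\nu)\le(1-t)Q_S(\lambda^o)+t\mathcal L(y^t,\nu).$$

Hence $\mathcal L(y^t,\nu)\ge Q_S(\lambda^o)$. Take $y$ to be a limit point of $y^t$ as $t\to0$. ■

### B. Proof of Proposition 2

Write $v_j=V_i(\lambda^{(j)}_{T(i)})$, and take $n$ so large that $\alpha^{(j)}\le\alpha_0$ for all $j\ge n$. By (1) and (R1),

$$|v_{j+1}-v_j|\le M_iG\alpha_0\le\frac{\delta_i}{2\,th_i},\qquad j\ge n.$$

By (A1), there is a first iteration $k\ge n$ at which user $i$ receives net utility at least $\delta_i$. Then $v_k\ge\delta_i$ by (A3), and so

$$v_j\ge\delta_i/2\qquad\text{for }\max\{n,k-th_i\}\le j\le k. \tag{5}$$

Suppose that $k-th_i\ge n$. By (5) and (R2), the user transmits at each of the iterations $k-th_i,\dots,k-1$. By the choice of $k$, it receives net utility below $\delta_i$ each time. It therefore leaves by (A2), contradicting $i\in P$. Hence $k-th_i<n$, and (5) applies to $j=n$. ■

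### C. Proof of Proposition 3

Take $n$ large enough for (2) and Proposition 2. Write $x,\lambda,\alpha$ for the values at iteration $n$, and $x',\lambda'$ for those at iteration $n+1$. Put $h=\lambda'-\lambda$ and $g=C-Ax$, and let $\mu\in\Lambda$.

By (1), the vector $h+\alpha g$ is nonnegative and vanishes in every coordinate where $\lambda'_l>0$. Thus $(h+\alpha g)^T(\lambda'-\mu)\le0$. Also, since $\mathcal L(x,\lambda)\ge\mathcal L(x',\lambda)$ and $\mathcal L(x,\mu)\le q$,

$$g^T(\lambda'-\mu)=\mathcal L(x,\lambda')-\mathcal L(x,\mu)\ge Q_P(\lambda')-h^TA(x-x')-q.$$

Substituting these two inequalities into $\|\lambda'-\mu\|^2=\|\lambda-\mu\|^2+2h^T(\lambda'-\mu)-\|h\|^2$ gives

$$\|\lambda'-\mu\|^2\le\|\lambda-\mu\|^2-2\alpha\big(Q_P(\lambda')-q\big)+e, \tag{6}$$

where $e=2\alpha h^TA(x-x')-\|h\|^2$.

Under (S1), completing the square gives $e\le\alpha^2\|A(x-x')\|^2\le4G^2\alpha^2$.

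Under (S2), Proposition 2 and (R2) place $x_i$ and $x_i'$ in $[b_i,M_i]$ for each $i\in P$. Adding the two instances of (R3) and using (U5), we get

$$c(x_i-x_i')^2\le\big(U_i'(x_i')-U_i'(x_i)\big)(x_i-x_i')\le(A^Th)_i\,(x_i-x_i').$$

The other rates are zero, so $\|x-x'\|\le\|A\|\|h\|/c$. Hence $e\le(2\alpha\|A\|^2/c-1)\|h\|^2\le0$.

Now let $d_n$ be the distance from $\lambda^{(n)}$ to $\Lambda$, and fix $\epsilon>0$. By compactness of the sublevel sets, there is $\eta>0$ such that $Q_P\ge q+\eta$ at all prices whose distance from $\Lambda$ is at least $\epsilon$. Under either rule, $e\le\eta\alpha$ for large $n$. Taking $\mu$ nearest to $\lambda$ in (6), we obtain, for all large $n$,

$$d_{n+1}\ge\epsilon\quad\Longrightarrow\quad d_{n+1}^2\le d_n^2-\eta\alpha^{(n)}.$$

Since $\sum_n\alpha^{(n)}=\infty$, we have $d_n<\epsilon$ for some such $n$. The same implication keeps the distance below $\epsilon$ afterwards. ■

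### D. Proof of Theorem 1

(a) By Proposition 3, the sequence $(x^{(n)},\lambda^{(n)})$ is bounded, and any limit point $(x^*,\mu)$ has $\mu\in\Lambda$. By (2), $x^*$ lies in $X_P$ and maximizes $\mathcal L(\cdot,\mu)$ over $X_R$. Thus $Q_R(\mu)=Q_P(\mu)=q$.

By Proposition 2, $V_i(\mu_{T(i)})>0$ for every sigmoidal $i\in P$. So, by (R2), $x^*$ is the only maximizer of $\mathcal L(\cdot,\mu)$ over $X_P$. Proposition 1 now gives

$$\mathcal L(x^*,\nu)\ge q\qquad\text{for all }\nu\ge0. \tag{7}$$

We make three choices of $\nu$ in (7).

- If $(\tilde x,\tilde\mu)$ is another limit point, then $\nu=\tilde\mu$ shows that $x^*$ maximizes $\mathcal L(\cdot,\tilde\mu)$ over $X_P$. By uniqueness, $\tilde x=x^*$. Hence $x^{(n)}\to x^*$.
- Letting one coordinate of $\nu$ at a time tend to infinity shows that $Ax^*\le C$.
- Taking $\nu=0$ gives $U(x^*)\ge Q_R(\mu)$. Hence every feasible $y\in X_R$ satisfies $U(y)\le\mathcal L(y,\mu)\le U(x^*)$.

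(b) Apply Proposition 1 to the set of all users, with $\nu=\mu$. It gives a vector $y$ of best responses to $\lambda^o$ such that

$$U(x^o)\le Q(\lambda^o)\le\mathcal L(y,\mu)\le Q_R(\mu)+\sum_{i\in R^s}U_i(y_i).$$

The first inequality holds because $x^o$ is feasible. The last holds because the payments $\mu_{T(i)}y_i$ of the users in $R^s$ are nonnegative. Since $Q_R(\mu)\le U(x^*)$ and $y_i\le x_i(\lambda^o_{T(i)})$, the upper bound in (3) follows from (U1). The lower bound holds because $x^*$ is feasible. Dividing (3) by $U(x^o)>0$ gives the last assertion. ■

### E. Proof of Proposition 4

Fix a limit point $\mu\in\Lambda$ of the prices. Under (S2), (6) shows that $\|\lambda^{(n)}-\mu\|$ is eventually nonincreasing, so it tends to zero.

Under (S1), the price increments tend to zero. For small enough $\epsilon>0$, the following hold at all large $n$ with $\|\lambda^{(n)}-\mu\|\le\epsilon$:

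(i) If $\lambda_l^{(n+1)}=0$, then $\mu_l=0$.

(ii) If $x_i^{(n)}\ne x_i^*$, then $i\in P$ and $U_i'(x_i^*)=\mu_{T(i)}$.

For (i), take $\epsilon$ smaller than every positive $\mu_l$. For (ii), a rate close to $x_i^*$ but different from it lies in $(0,M_i)$, so $i\in P$ and $U_i'(x_i^{(n)})=\lambda^{(n)}_{T(i)}$. If $U_i'(x_i^*)\ne\mu_{T(i)}$, continuity rules this out for small $\epsilon$ and large $n$.

Let $\nu$ be any limit point of the prices, and put $w=\nu-\mu$. By Appendix D, $\mathcal L(x^*,\nu)=\mathcal L(x^*,\mu)=q$, so $w^T(C-Ax^*)=0$. At an iteration as above, in the notation of Appendix C, (i) gives $w^T(h+\alpha g)\ge0$. Therefore, by (ii) and (R3),

$$w^Th\ge\alpha\,w^TA(x^{(n)}-x^*)=\alpha\sum_{i\in P}\big(\nu_{T(i)}-U_i'(x_i^*)\big)\big(x_i^{(n)}-x_i^*\big)\ge0. \tag{8}$$

Suppose that the prices do not converge to $\mu$. Shrink $\epsilon$ so that they lie outside the closed $\epsilon$-ball about $\mu$ infinitely often. Choose $m_k\to\infty$ with $\lambda^{(m_k)}\to\mu$, and let $n_k\le m_k$ be the last time of entry into the ball. Then $n_k\to\infty$ and, along a subsequence, $\lambda^{(n_k)}\to\nu$ with $\|\nu-\mu\|=\epsilon$. Summing (8) for this $\nu$ over $n_k\le n<m_k$ gives

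$$0\le w^T\big(\lambda^{(m_k)}-\lambda^{(n_k)}\big)\to-\epsilon^2,$$

a contradiction. ■

## References

[1] S. Shenker, "Fundamental design issues for the future Internet," *IEEE Journal on Selected Areas in Communications*, vol. 13, no. 7, pp. 1176–1188, 1995.

[2] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, no. 3, pp. 237–252, 1998.

[3] S. H. Low and D. E. Lapsley, "Optimization flow control, I: basic algorithm and convergence," *IEEE/ACM Transactions on Networking*, vol. 7, no. 6, pp. 861–874, 1999.

[4] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Non-convex optimization and rate control for multi-class services in the Internet," *IEEE/ACM Transactions on Networking*, vol. 13, no. 4, pp. 827–840, 2005. Numbering and comments here refer to the manuscript version, with Propositions 1–5 and Appendices A–E.

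[5] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Non-convexity issues for Internet rate control with multi-class services: stability and optimality," in *IEEE Infocom*, 2004.

[6] P. Hande, S. Zhang, and M. Chiang, "Distributed rate allocation for inelastic flows," *IEEE/ACM Transactions on Networking*, vol. 15, no. 6, pp. 1240–1253, 2007.

[7] P. L. Vo, N. H. Tran, and C. S. Hong, "The successive approximation approach for NUM frameworks with elastic and inelastic traffic," arXiv:1108.3732.

[8] H. Susanto, B. G. Kim, and B. Liu, "User tolerance and self-regulation in congestion control," arXiv:1706.03632.

[9] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," arXiv:1410.4158.

[10] Y. Bi and A. Tang, "Refined Shapley-Folkman lemma and its application in duality gap estimation," arXiv:1610.05416.

[11] D. P. Bertsekas, *Nonlinear Programming*. Athena Scientific, 1999.

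[12] N. Z. Shor, *Minimization Methods for Non-differentiable Functions*. Springer-Verlag, 1985.

[13] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, no. 1, pp. 183–202, 2009.

[14] M. Minoux, *Mathematical Programming: Theory and Algorithms*. Wiley, 1986.
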